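\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Exact minimax constants for a nonparametric autoregression up to the unit root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient of a time-varying autoregression is estimated at a fixed point,
the noise distribution being unknown. We find the exact asymptotics of the minimax
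risk on local H\"older classes of any order and of fixed radius, without a stability
margin. The constant comes from a heteroscedastic white noise problem down to a
critical distance from the unit root, and from an Ornstein--Uhlenbeck problem at
that distance.
\end{abstract}

\noindent{\bf AMS Subject Classification:} primary 62G08, 62M10; secondary 62C20, 62G20.

\section{Introduction}

Let the observations obey the equation
\begin{equation}\label{model}
y_k=S(x_k)y_{k-1}+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n .
\end{equation}
Here $y_0$ is fixed, $|S|\le1$, and the $\xi_k$ are i.i.d., centred and of unit
variance, with an unknown law. We estimate $S(z_0)$, $0<z_0<1$, under absolute loss.
The distance from a unit root at $z_0$ is measured by $\tau(S)=1-S^2(z_0)$.

Arkoun and Pergamenchtchikov \cite{AP08} studied this problem for smoothness
$1\le\beta<2$ under the condition $|S|\le1-\varepsilon$. On a local H\"older class
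they showed that the minimax risk, multiplied by $n^{\beta/(2\beta+1)}$, stays between
two positive constants. They found an exact constant for ``weak'' H\"older classes,
whose radius is sent to zero so that the bias disappears. That constant is
proportional to $\sqrt{\tau(S)}$ and degenerates at the unit root.

We obtain exact constants with the radius kept fixed, with $\varepsilon=0$, and for
every $\beta>0$. Let $\bR_n(t)$ be the minimax risk over the functions with
$\tau(S)\le t$, H\"older radius $K$ and derivatives at $z_0$ bounded by $L$. Put
\[
\gamma=\min(\beta,2),\qquad \delta_n=n^{-\gamma/(\gamma+1)},\qquad
\bar\delta_n=n^{-\gamma/(2\beta+1-\gamma)} .
\]
The two sequences coincide if $\beta\le2$. For $t=t_n$ we prove that
\begin{equation}\label{summary}
\bR_n(t)\sim
\begin{cases}
\bc(1,0)\,K^{\frac1{2\beta+1}}\,(t/n)^{\frac\beta{2\beta+1}}, & t\gg\bar\delta_n,\\[1mm]
\dfrac{\sqrt2}{\pi}\,(Lt)^{1/4}\,n^{-1/2}, & \delta_n\ll t\ll\bar\delta_n,\\[2mm]
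\bd(\lambda)\,\delta_n, & t\sim2\lambda\delta_n .
\end{cases}
\end{equation}
The transition between the first two lines is covered too. The constants $\bc$ and
$\bd$ are the values of two estimation problems that do not involve $n$ or the noise
law. We also close the gap between the two constants of \cite{AP08} on the very class
used there, for $1<\beta<2$.

Our estimators are assembled from the following block means. Let $B$ be a block of
consecutive indices, and let $a_k$ be predictable with $0\le a_k\le vy_{k-1}^2$ for a
number $v$. With $0/0=0$, put
\begin{equation}\label{block}
w_k=\min\Big(a_k,\,1-\sum_{j\in B,\,j<k}w_j\Big),\qquad
\wh S_B=\sum_{k\in B}w_k\frac{y_k}{y_{k-1}} .
\end{equation}
Then
\begin{equation}\label{blockvar}
\wh S_B=\sum_{k\in B}w_kS(x_k)+\sum_{k\in B}\frac{w_k}{y_{k-1}}\xi_k,\qquad
v_B:=\sum_{k\in B}\frac{w_k^2}{y_{k-1}^2}\le v .
\end{equation}
We call $B$ \emph{full} if $\sum_Ba_k\ge1$; then $\sum_Bw_k=1$. This is a variant of
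the sequential least squares estimator of \cite{BK,LS}.

Sequential estimators were applied to \eqref{model} in \cite{Ar,AP16}, which give
adaptive rates and, in \cite{AP16}, again the constant for weak H\"older classes.
Efficiency for the integrated risk is treated in \cite{ABP}, and rates for recursive
estimators in \cite{Be,MPR}. All these papers assume a stability margin. Andrews and Li
\cite{AL} allow unit roots and derive limit distributions and confidence intervals for
local least squares. The Ornstein--Uhlenbeck limit near a unit root goes back to
\cite{CW,Ph}; see \cite{BP} for varying coefficients.

For $\beta\le2$ the orders in \eqref{summary} have the form found by Patschkowski and
Rohde \cite{PR} for a density near its zeros. The reduction of a pointwise problem to a
rescaled white noise is due to Low \cite{Lo} and Donoho and Low \cite{DL}. Our
contribution is the exact constants for \eqref{model}. The main difficulty is that,
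without a margin, the process may reach the neighbourhood of $z_0$ with a much larger
amplitude than local stationarity would suggest. At the critical distance we handle
this by showing, through the additivity of squared Bessel processes \cite{SW}, that
zero is the least informative starting value.

Section 2 states the results. The lower and upper bounds are proved in Sections 3 and 4,
and the auxiliary lemmas are collected in the Appendix.

\section{Main results}

Fix $\sigma^*\ge3$. Let $\cP$ be the set of laws with $\E\xi=0$, $\E\xi^2=1$ and
$\E\xi^4\le\sigma^*$. As in \cite{AP08}, the risk of an estimator $\wt S$ is
\[
\cR_n(\wt S,S)=\sup_{p\in\cP}\E_{S,p}|\wt S-S(z_0)| .
\]
Our lower bounds use only Gaussian noise. So nothing changes if the laws are required
to have densities, or if the noise is known to be Gaussian.

Let $\beta,K,L>0$, let $\ell$ be the largest integer smaller than $\beta$, and fix
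$0<h_0\le\min(z_0,1-z_0,L^{-1/2})$. The \emph{local H\"older class} $\cH$ consists of
all $S:[0,1]\to[-1,1]$ for which there is a polynomial $P_S$ of degree at most $\ell$ with
\begin{equation}\label{class}
\begin{gathered}
|S(z_0+x)-P_S(x)|\le K|x|^\beta\quad(|x|\le h_0),\\
|P_S^{(j)}(0)|\le L\quad(1\le j\le\ell).
\end{gathered}
\end{equation}
This form of the H\"older condition comes from \cite{SY}. For $0<t\le1$ put
\[
\bR_n(t)=\inf_{\wt S}\ \sup_{S\in\cH,\ \tau(S)\le t}\cR_n(\wt S,S).
\]

The limit problems are indexed by functions $f$ on $\R$, and the target is $f(0)$.
The \emph{value} of such a problem is the supremum, over finitely supported priors, of
the Bayes risk under absolute loss. This is the minimax risk in the sense of Le Cam
\cite{LC}. For $\kappa\ge0$ let $\Sigma_\kappa$ be the set of Borel functions $f$ such that
$|f(u)-P_f(u)|\le\kappa|u|^\beta$ on $\R$ for some polynomial $P_f$ of degree at most $\ell$.

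We begin with levels $t=t_n$ above the critical scale. Let $\bc(\kappa,\nu)$ be the value of
\begin{equation}\label{wn}
dX(u)=f(u)\,du+\sqrt{G(u)}\,dW(u),\quad u\in\R,\qquad G(u)=1+\nu u^2,
\end{equation}
over $f\in\Sigma_\kappa$, where $W$ is a two-sided Brownian motion. Define
\begin{equation}\label{scales}
\begin{gathered}
h=\min\Big\{\Big(\frac t{K^2n}\Big)^{\frac1{2\beta+1}},\Big(\frac tL\Big)^{1/2}\Big\},\qquad
\rho=\Big(\frac t{nh}\Big)^{1/2},\\
\kappa_n=Kh^\beta/\rho,\qquad \nu_n=Lh^2/t .
\end{gathered}
\end{equation}
Note that $\max(\kappa_n,\nu_n)=1$. We assume that
\begin{equation}\label{gz}
t/\delta_n\to\infty,\qquad(\kappa_n,\nu_n)\to(\kappa,\nu).
\end{equation}

\begin{theorem}\label{T1}
Under \eqref{gz}, $\ \liminf_{n\to\infty}\rho^{-1}\bR_n(t)\ge\bc(\kappa,\nu)$.
\end{theorem}

\begin{theorem}\label{T2}
Under \eqref{gz}, $\ \limsup_{n\to\infty}\rho^{-1}\bR_n(t)\le\bc(\kappa,\nu)$.
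\end{theorem}

The first two lines of \eqref{summary} are the cases $(\kappa,\nu)=(1,0)$ and $(0,1)$.
Lemma~\ref{Lwn} shows that $\bc(0,1)=\sqrt2/\pi$.

We turn to the critical scale. For $\lambda>0$ put
\[
\cF_\lambda=
\begin{cases}
\{f\in\Sigma_K:\ f\ge0,\ f(0)\le\lambda\},&\beta\le2,\\
\{f(u)=\theta+au+bu^2:\ f\ge0,\ \theta\le\lambda,\ b\le L/2\},&\beta>2 .
\end{cases}
\]
If $f\ge0$ and $\liminf_{u\to-\infty}f(u)>0$, the equation $dY=-fY\,du+dW$ has the solution
\begin{equation}\label{ou}
Y_f(u)=\int_{-\infty}^u\exp\Big(-\int_v^uf\Big)\,dW(v),\qquad u\in\R .
\end{equation}
For $\beta\le2$, let $\bd(\lambda)$ be the value of the problem in which $Y_f$ is observed,
over all such $f$ in $\cF_\lambda$. For $\beta>2$, let $\bd(\lambda)$ be the supremum over
$0<b\le L/2$ of its values over the families $\{\theta+bu^2:0\le\theta\le\lambda\}$.

\begin{theorem}\label{T3}
If $t/\delta_n\to2\lambda\in(0,\infty)$, then
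$\liminf_{n\to\infty}\delta_n^{-1}\bR_n(t)\ge\bd(\lambda)$.
\end{theorem}

\begin{theorem}\label{T4}
If $t/\delta_n\to2\lambda\in(0,\infty)$, then
$\limsup_{n\to\infty}\delta_n^{-1}\bR_n(t)\le\bd(\lambda)$.
\end{theorem}

Every sequence with $\liminf t/\delta_n>0$ has a subsequence covered by one of these two
pairs of theorems.

Finally, let $1<\beta<2$. The class of \cite{AP08} is the set $\cH^*(\varepsilon)$ of
$S\in C^1[0,1]$ with
\[
|S|\le1-\varepsilon,\qquad|S'|\le K,\qquad|S'(x)-S'(z_0)|\le K|x-z_0|^{\beta-1}.
\]
It is contained in $\cH$ with $L=K$. Let $\bc^*$ be the value of \eqref{wn}, with $\nu=0$, over
$\Sigma^*=\{f\in C^1(\R):|f'(u)-f'(0)|\le|u|^{\beta-1}\}$. In the next result no level $t$
is given to the statistician.

\begin{theorem}\label{T5}
Let $1<\beta<2$, $\sup_n\varepsilon_n<1$ and $\varepsilon_n/\delta_n\to\infty$. Then
\[
\lim_{n\to\infty}\ \inf_{\wt S}\ \sup_{S\in\cH^*(\varepsilon_n)}
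\Big(\frac n{\tau(S)}\Big)^{\frac\beta{2\beta+1}}\cR_n(\wt S,S)
=\bc^*K^{\frac1{2\beta+1}} .
\]
The same holds with $\tau(S)$ replaced by $1$.
\end{theorem}

For constant $\varepsilon_n$, the last assertion turns Theorems 2.1 and 2.2 of \cite{AP08}
into an exact limit.

\begin{remark}\rm
All the constants are positive, since each limit problem contains two equivalent laws with
different values of $f(0)$. They are finite: $\bd(\lambda)\le\lambda/2$, and a compactly
supported kernel of order $\ell$ has bounded risk in \eqref{wn}. Apart from $\bc(0,1)$, we
have no closed formulas for them. The parameters of the classes are assumed known. For
$\beta>2$, the last two lines of \eqref{summary} depend on neither $\beta$ nor $K$.
\end{remark}

In the proofs $u_k=(x_k-z_0)/h$, $k_0=\lfloor nz_0\rfloor$, and $c,C$ are positive constants
independent of $n$, $S$ and $p$. Since $\delta_n=\max(n^{-\beta/(\beta+1)},n^{-2/3})$,
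condition \eqref{gz} gives
\begin{equation}\label{facts}
h\to0,\qquad N:=nht=t^2/\rho^2\to\infty,\qquad Kh^\beta\le\rho=o(t),\qquad h^\gamma=O(t).
\end{equation}
In particular, $\nu>0$ is possible only if $\beta>2$ and $t\to0$.

\section{Lower bounds}

Let $\pi$ be a prior on a finite set $F$, and let $\Lambda_f$ be the likelihood ratios with
respect to a reference law. The Bayes risk is
\begin{equation}\label{bayes}
\E\,\Phi_\pi\big((\Lambda_f)_{f\in F}\big),\qquad
\Phi_\pi(l)=\min_{a\in\R}\sum_{f\in F}\pi_f\,l_f\,|a-f(0)| .
\end{equation}
The function $\Phi_\pi$ is nonnegative, Lipschitz and concave. So \eqref{bayes} is lower
semicontinuous under convergence in law of the likelihood ratios.

The Kullback divergence between drifts $f$ and $g$ is $\frac12\int(f-g)^2/G$ in \eqref{wn}.
For the equation $dY=-fYdu+dW$ with a common initial law it is $\frac12\int(f-g)^2\E_fY^2$.
By Pinsker's inequality, a Bayes risk with bounded targets is therefore continuous under
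$L_2$ perturbations of the drifts on a compact interval and under small changes of the
targets. We use this without further comment.

We also use the martingale central limit theorem \cite[Section 3.2]{HH}: a martingale
difference array is asymptotically normal if the sum of its conditional variances converges
in probability to a constant and the sum of its fourth moments tends to zero.

\subsection{Proof of Theorem \ref{T1}}

Take a prior on a finite $F\subset\Sigma_\kappa$ whose Bayes risk is close to
$\bc(\kappa,\nu)$. If $\kappa=0$, Lemma~\ref{Lwn} allows us to take constant functions.
If $\kappa>0$, then $f\one_{[-T,T]}\in\Sigma_\kappa$ for large $T$, because
$|P_f(u)|\le\kappa|u|^\beta$ for $|u|>T$. This truncation cannot decrease the Bayes risk.
After an $L_2$ approximation and multiplication by a factor slightly below one, we may assume
that each $f$ is continuous, has compact support, and lies in $\Sigma_{\kappa_n}$ for large $n$.

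Let $f^*=\max_{f\in F}\sup|f|$. For $f\in F\cup\{0\}$ put
\begin{equation}\label{family}
S_f(z_0+x)=\sqrt{1-t}+\rho f^*-b_nx^2+\rho f(x/h).
\end{equation}
If $\nu=0$, take $b_n=0$. If $\nu>0$, use \eqref{family} for $|x|\le h_0$, put $S_f=0$
elsewhere, and take $2b_n=L-\rho h^{-2}\max_F|P_f''(0)|$. When $\kappa>0$ we have
$\rho h^{-j}\to0$ for $j\le\ell$. Hence $b_n\to L/2$ if $\nu>0$, and \eqref{class} holds for
large $n$. Also $\tau(S_f)\le t$, and $|S_f|\le1$ because $\rho=o(t)$ and $Lh_0^2\le1$.

With Gaussian noise, under $S_0$,
\begin{equation}\label{llr}
\ln\Lambda_f=\rho\sum_kf(u_k)y_{k-1}\xi_k-\frac{\rho^2}2\sum_kf^2(u_k)y_{k-1}^2,
\end{equation}
the sums being over $|x_k-z_0|\le h_0$. We claim that for $\phi=fg$ with $f,g\in F$,
\begin{equation}\label{lln}
\rho^2\sum_k\phi(u_k)y_{k-1}^2=\frac1{nh}\sum_k\phi(u_k)\,ty_{k-1}^2\longrightarrow
\int_\R\frac\phi G\quad\text{in probability}.
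\end{equation}
We have $S_0^2(z_0+x)\le\exp(-c(t+b_nx^2))$, so Lemma~\ref{Lvar} gives
$t\E y_{k-1}^2\le C/G(u_k)$. Either $\phi$ has compact support or $1/G$ is integrable.
It therefore suffices to treat the indices with $|u_k|\le T$, for fixed $T$. Write
\begin{equation}\label{second}
\E y_k^2=y_0^2\prod_{j\le k}S_0^2(x_j)+\sum_{i=0}^{k-1}\ \prod_{k-i<j\le k}S_0^2(x_j).
\end{equation}
For fixed $R$ and large $n$, the first term and the terms with $i>R/t$ contribute at most
$Ce^{-cR}/t$. In the other terms $|u_j-u_k|\le R/N$, so $S_0^2(x_j)=1-t(G(u_k)+o(1))$.
Thus $t\E y_k^2-1/G(u_k)\to0$ uniformly. For $j\le k$,
\[
\operatorname{Cov}(y_j^2,y_k^2)=\operatorname{Var}(y_j^2)\prod_{j<i\le k}S_0^2(x_i)
\le Ct^{-2}e^{-ct(k-j)} .
\]
So the variance of the truncated sum in \eqref{lln} is $O(1/N)$, and \eqref{lln} follows.

The fourth moments of the terms of the first sum in \eqref{llr} add up to $O(1/(nh))$.
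Hence, jointly in $f\in F$,
\[
\ln\Lambda_f\Longrightarrow\int\frac f{\sqrt G}\,dW-\frac12\int\frac{f^2}G .
\]
These are the log-likelihood ratios of \eqref{wn}. Since $S_f(z_0)=S_0(z_0)+\rho f(0)$,
formula \eqref{bayes} completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}

At the critical scale we take $h=n^{-1/(\gamma+1)}$, so that
$\delta_n=h^\gamma=1/(nh)=u_k-u_{k-1}$. Choose a prior on a finite $F\subset\cF_\lambda$ whose
Bayes risk for \eqref{ou} is close to $\bd(\lambda)$. If $\beta\le2$, Lemma~\ref{Lloc} lets us
assume that each $f$ is continuous and equals $f_0\equiv1/2$ outside a compact set. If
$\beta>2$, then $F\subset\{\theta+bu^2\}$ for one $b>0$, and we put $f_0(u)=\lambda+bu^2$.

Let $c_n=\min(1,t/(2\lambda\delta_n))$, so that $c_n\to1$, and put
\[
S_f(z_0+x)=\big(1-c_n\delta_nf(x/h)\big)\one_{\{|x|\le h_0\}} .
\]
For $f\in F$ and large $n$ we have $S_f\in\cH$ and $\tau(S_f)\le2c_n\delta_n\lambda\le t$.

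Work under $S_{f_0}$, and realize the noise as $\xi_k=\delta_n^{-1/2}(W(u_k)-W(u_{k-1}))$.
For $u\in(u_{k-1},u_k]$ with $|x_k-z_0|\le h_0$, put $Y_n(u)=\delta_n^{1/2}y_{k-1}$ and
$g_n(u)=c_n(f-f_0)(u_k)$. Put both equal to zero elsewhere. Then
\[
\ln\Lambda_f=-\int g_nY_n\,dW-\frac12\int g_n^2Y_n^2\,du .
\]
For fixed $u$ and large $n$, $Y_n(u)$ is a Wiener integral, up to a term $O(\delta_n^{1/2})$.
Its kernel tends to $\exp(-\int_v^uf_0)\one_{\{v<u\}}$ and is bounded by $Ce^{-c(u-v)}$.
So $\E(Y_n(u)-Y_{f_0}(u))^2\to0$. By Lemma~\ref{Lvar}, $\E Y_n^2(u)\le C$, and
$\E Y_n^2(u)\le C/(1+u^2)$ if $\beta>2$. Dominated convergence gives, in probability,
\[
\ln\Lambda_f\to-\int(f-f_0)Y_{f_0}\,dW-\frac12\int(f-f_0)^2Y_{f_0}^2\,du .
\]
These are the log-likelihood ratios of \eqref{ou}, by Girsanov's theorem if $\beta\le2$ and by
the proof of Lemma~\ref{Lloc} if $\beta>2$. It remains to apply \eqref{bayes}. \qed

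\section{Upper bounds}

We may use bounded randomized estimators, since averaging over the randomization does not
increase the risk. To bound a maximal risk asymptotically, it suffices to consider arbitrary
sequences $S=S_n$, $p=p_n$, and we may pass to subsequences. Put
\[
r_n(x)=\max\big\{(x/n)^{\beta/(2\beta+1)},\ x^{1/4}n^{-1/2},\ \delta_n\big\}.
\]
Lemma~\ref{Lpilot} provides a preliminary estimator $\check S\in[-1,1]$ whose error
$e=|\check S-S(z_0)|$ satisfies
\begin{equation}\label{pilot}
\E e^{3/2}\le C\,r_n(\tau(S))^{3/2},\qquad S\in\cH,\ p\in\cP .
\end{equation}
By a \emph{simple rule} we mean a bounded continuous function of the values of a process at
finitely many times.

\subsection{Proof of Theorem \ref{T2}}

Write $\bc=\bc(\kappa,\nu)$. Fix $M>0$ and $0<\eta\le1/2$, and put
$\sigma^2=(1+2\eta)/(1-\eta)$. Take $T$ and the simple rule $\Psi$ from Lemma~\ref{Lwn}, and $Q$
from Lemma~\ref{Linfo}.

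\medskip\noindent\emph{Step 1: a statistic centred at a given polynomial $\bar P$.}
Let $m=\lceil N^{1/4}/t\rceil$, $\Delta=m/(nh)\asymp N^{-3/4}$ and $I=\lceil T/\Delta\rceil$.
For $1\le i\le I$ consider the blocks
\[
B_i^+=(k_0+(i-1)m,\ k_0+im],\qquad B_i^-=(k_0-im,\ k_0-(i-1)m].
\]
On $B_i^\pm$ use \eqref{block} with
\[
a_k=\frac{\min(s_i^\pm y_{k-1}^2,\,Q)}{(1-\eta)m},\qquad
s_i^\pm=\big(1-\bar P^2(\pm im/n)\big)_++\eta t .
\]
Let $\bar v_i=\sigma^2tG(i\Delta)/(2m)$, and let $\zeta_i$ be auxiliary independent standard
normal variables. Define, for $0\le u\le T$,
\begin{gather*}
Z_i=\frac12\sum_\pm\big(\wh S_{B_i^\pm}-\bar P(\pm im/n)\big)
+\Big(\bar v_i-\frac{v_{B_i^+}+v_{B_i^-}}4\Big)_+^{1/2}\zeta_i,\\
X_n(u)=\frac\Delta\rho\sum_{i\le u/\Delta}Z_i,\qquad U(\bar P)=\bar P(0)+\rho\,\Psi(X_n).
\end{gather*}
For a polynomial $P$ of degree at most $\ell$, let $q(P)$ be the coefficient vector of
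$u\mapsto P(hu)/\rho$. Suppose that $S=S_n\in\cH$ satisfies
\begin{equation}\label{comparable}
\tau(S)\le t,\qquad\liminf\tau(S)/t>0,
\end{equation}
and that $\bar P=\bar P_n$ is nonrandom with $|q(\bar P)-q(P_S)|_\infty\le M$. In Steps 2 and 3
we prove that
\begin{equation}\label{claim}
\limsup\rho^{-1}\E|U(\bar P)-S(z_0)|\le\sigma(\bc+\eta).
\end{equation}
We treat the starting value $y_{k_0-Im}$ as an arbitrary nonrandom sequence. The bound is then
uniform in this value and in $\bar P$, and can be integrated over them. Constants in these two
steps may depend on $M$, $\eta$ and $T$.

\medskip\noindent\emph{Step 2: the noise.}
By Lemma~\ref{Lshape} and \eqref{facts}, $|P_S'(x)|\le Ct/h$ for $|x|\le(T+1)h$.
Since $t\Delta=O(\rho N^{-1/4})$, uniformly for $k\in B_i^\pm$,
\begin{equation}\label{expand}
S(x_k)=P_S(\pm im/n)+\rho g_k+o(\rho),
\end{equation}
where $g_k=(S(x_k)-P_S(hu_k))/\rho$ and $|g_k|\le\kappa_n|u_k|^\beta$.
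So $S(x_k)$, $P_S(\pm im/n)$ and $\bar P(\pm im/n)$ differ by $O(\rho)=o(t)$. For large $n$ it
follows that $S^2(x_k)\ge1-s_i^\pm$ on $B_i^\pm$. By Lemma~\ref{Linfo}, all blocks are full
outside an event of probability at most $CN^{3/4}\exp(-cN^{1/4})\to0$.

Let $P_e$ be the even part of $P_S$. By \eqref{class},
\[
\tfrac12\big(P_S^2(x)+P_S^2(-x)\big)\ge P_e^2(x)\ge1-t-Lx^2-Cx^4 .
\]
Together with $|S|\le1$, this gives $s_i^++s_i^-\le2t(G(i\Delta)+2\eta)$ for large $n$.
By \eqref{blockvar}, $(v_{B_i^+}+v_{B_i^-})/4\le\bar v_i$.

Order the noise variables by taking first the $\xi_k$, in time order, and then the $\zeta_i$.
The noise terms of $\Delta Z_i/\rho$ then have total conditional variance exactly
$\Delta^2\bar v_i/\rho^2=\Delta\sigma^2G(i\Delta)/2$. Different $i$ use different variables,
and each coefficient is $O(\Delta^{1/2})$. By the martingale central limit theorem, the
finite-dimensional laws of the noise part of $X_n$ converge to those of
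$\sigma\int_0^u\sqrt{G/2}\,dW$.

\medskip\noindent\emph{Step 3: the drift.}
Along a subsequence, the even part of $(P_S-\bar P)(hu)/\rho$ converges to a polynomial $P$
with coefficients bounded by $M$. When all blocks are full, \eqref{expand} shows that the rest
of $X_n(u)$ is $\int_0^uP+A_n(u)+o(1)$, where
\[
A_n(u)=\frac\Delta2\sum_{i\le u/\Delta}\ \sum_{k\in B_i^+\cup B_i^-}w_kg_k .
\]
We have $|A_n(u')-A_n(u)|\le\kappa\int_u^{u'}v^\beta dv+o(1)$ for $u<u'$. So, along a further
subsequence, $\E A_n(u)\to\int_0^ug$ with $|g(v)|\le\kappa v^\beta$. The weights are random and
the $g_k$ may oscillate, so we must also show that $A_n(u)-\E A_n(u)\to0$ in probability.

By Lemma~\ref{Lshape}, the polynomials $(1-P_S^2(hu))/t$ are bounded on compact sets. We may
assume that they converge to a polynomial $G_\infty\ge0$, and $G_\infty(0)>0$ by
\eqref{comparable}. Fix $\alpha>0$. Call a block, and its indices, \emph{good} if
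$G_\infty(u_k)\ge2\alpha$ throughout the block. The other blocks contribute to $A_n(u)$ at most
\[
C\operatorname{Leb}\{v:|v|\le T+1,\ G_\infty(v)<2\alpha\}+o(1),
\]
and this measure tends to zero with $\alpha$.

For large $n$, $|S(x_k)|\le1-\alpha t/2$ at good indices, while $|S|\le1$ everywhere.
Hence changing one $\xi_j$ by $d$ changes the vector $(y_{k-1})_{k\text{ good}}$ by at most
$2|d|/(\alpha t)$ in $\ell_1$ norm. Each $a_k$ is Lipschitz in $y_{k-1}$ with constant
$C\sqrt t/m$. The map $(a_k)\mapsto(w_k)$ is $2$-Lipschitz in $\ell_1$: raising one $a_k$
raises $w_k$ by no more, and lowers the later weights by at most that amount in total.
So the good part of $A_n(u)$ changes by at most $C|d|/(\alpha nh\sqrt t)$. It depends on
$O(nh)$ noise variables, and the Efron--Stein inequality bounds its variance by
$C/(\alpha^2N)\to0$. Now let $\alpha\to0$.

Thus the finite-dimensional laws of $X_n$ converge to those of \eqref{half} with $f=P+g$.
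Also $(S(z_0)-\bar P(0))/\rho\to f(0)$. Lemma~\ref{Lwn} gives \eqref{claim}.

\medskip\noindent\emph{Step 4: the choice of $\bar P$.}
We use a randomized form of Le Cam's discretization of a preliminary estimator \cite{LC}.
Apply Lemma~\ref{Lpilot}(a) with block length $\lceil nh\rceil$ and with $r$ a large constant
multiple of $\rho$. Outside an event of probability $o(1)$, the resulting polynomial $\wt P$
satisfies $|q(\wt P)-q(P_S)|_1\le C(1+\varsigma)$, where $\E\varsigma^2\le C$.

Partition $\R^{\ell+1}$ into cubes of side $M$, with an independent uniform random shift.
Let $q(\bar P)$ be the centre of the cube containing $q(\wt P)$, and put $U=U(\bar P)$.
With probability at least $1-C/M-o(1)$, this is the cube containing $q(P_S)$, whose centre is
independent of the data. Here $C$ does not depend on $M$ or $\eta$. Under \eqref{comparable},
we obtain from \eqref{claim}, for every $D'>0$,
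\begin{equation}\label{trunc}
\limsup\E\min\big(D',\rho^{-1}|U-S(z_0)|\big)\le\sigma(\bc+\eta)+CD'/M .
\end{equation}

\medskip\noindent\emph{Step 5: the final estimator.}
Let $\wh\tau=\min(t,1-\check S^2)$ and $R=Dr_n(\wh\tau)$, with $D$ fixed. Let $S^\circ$ be the
projection of $U$ onto $[\check S-R,\check S+R]$. Then
\begin{equation}\label{proj}
|S^\circ-S(z_0)|\le\min\big(|U-S(z_0)|,2R\big)+2e\one_{\{e>R\}} .
\end{equation}
We have $r_n(t)\asymp\rho=o(t)$ and $\delta_n=o(\rho)$. So $R\le CD\rho$, and
$(\wh\tau-\tau(S))/t\to0$ in probability by \eqref{pilot}. We may assume that $\tau(S)/t$
converges. If the limit is zero, then $\E R=o(\rho)$ and $\E e=o(\rho)$, so the risk is $o(\rho)$.

Otherwise \eqref{comparable} holds, and $r_n(\wh\tau)/r_n(\tau(S))\to1$ in probability.
By \eqref{pilot} and the inequalities of H\"older and Markov,
$\E e\one_{\{e>R\}}\le C\rho(D^{-1/2}+o(1))$. Therefore
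\[
\limsup\rho^{-1}\bR_n(t)\le\sigma(\bc+\eta)+CD/M+CD^{-1/2}.
\]
Let $M\to\infty$, then $D\to\infty$ and $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{T4}}

Again $h=n^{-1/(\gamma+1)}$. By \eqref{pilot}, the signs of $\check S$ and $S(z_0)$ differ with
probability $O(\delta_n^{3/2})=o(\delta_n)$. Replacing $y_k$ by $(-1)^ky_k$ replaces $S$ by $-S$
and $\xi_k$ by $(-1)^k\xi_k$. We use only the independence and the moments of the noise, so we
may assume that $S(z_0)>0$.

Put $k(u)=\lfloor n(z_0+hu)\rfloor$ and
\[
f_n(u)=\frac{1-S(x_{k(u)})}{\delta_n}\ge0,\qquad Y_n(u)=\delta_n^{1/2}y_{k(u)} .
\]
By Lemma~\ref{Lshape} and \eqref{class}, the polynomial $(1-P_S(hu))/\delta_n$ has bounded
coefficients. Its constant term is at most $\lambda+o(1)$. If $\beta>2$, its quadratic
coefficient is at most $L/2$, while the higher coefficients and the H\"older remainder tend to
zero. So, along a subsequence, $f_n$ converges weakly in $L_2$ on each compact interval to some
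$f\in\cF_\lambda$, and $(1-S(z_0))/\delta_n\to f(0)$.

Fix $T$. Uniformly in $-T\le v\le u\le T$,
\[
\prod_{k(v)<j\le k(u)}S(x_j)\to\exp\Big(-\int_v^uf\Big).
\]
As before, treat $Y_n(-T)$ as an arbitrary nonrandom sequence. Put
$\bar Y_n=Y_n/(1+|Y_n(-T)|)$, and assume that $\bar Y_n(-T)\to z\in[-1,1]$. The process $Y_n$ is
linear in the noise. By Lyapunov's theorem, the finite-dimensional laws of $\bar Y_n$ on
$[-T,T]$ converge to those of
\begin{equation}\label{compactified}
\bar Y(u)=z\,e^{-\int_{-T}^uf}+(1-|z|)\int_{-T}^ue^{-\int_v^uf}\,dW(v).
\end{equation}

For $\cF\subset\cF_\lambda$, let $\bV_T(\cF)$ be the value of the problem
\begin{equation}\label{zero}
dY=-fY\,du+dW\ \text{ on }[-T,T],\qquad Y(-T)=0,\qquad f\in\cF .
\end{equation}
Let $\cF$ be closed, and consider \eqref{compactified} with any prior on
$(f,z)\in\cF\times[-1,1]$. The number $z$ is observed. If $|z|=1$, the path determines
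$f(0)=\lim_{u\downarrow0}u^{-1}\ln(\bar Y(0)/\bar Y(u))$. If $|z|<1$, then $\bar Y/(1-|z|)$
solves the equation in \eqref{zero} from a known starting value. By Lemma~\ref{Lcomp} and the
comment after Lemma~\ref{Lrule}, the Bayes risk is at most $\bV_T(\cF)$. So for $\eta>0$,
Lemma~\ref{Lrule} gives a simple rule $\Psi$ with risk at most $\bV_T(\cF)+\eta$ on
$\cF\times[-1,1]$.

Let $\beta\le2$. Take $\cF=\cF_\lambda$ and, by Lemma~\ref{Lloc}, a $T$ with
$\bV_T(\cF)\le\bd(\lambda)+\eta$. The estimator $1-\delta_n\Psi(\bar Y_n)$ has risk at most
$\delta_n(\bd(\lambda)+2\eta+o(1))$.

Let $\beta>2$. The pairs $(a,b)$ occurring in $\cF_\lambda$ form a compact set $A$. Let
$\cF_{a,b}$ be the part of $\cF_\lambda$ with a given pair. By Lemma~\ref{Lloc}, each pair has a
$T$ and a simple rule with risk at most $\bd(\lambda)+2\eta$ on $\cF_{a,b}\times[-1,1]$. This
risk is continuous on the compact set $\cF_\lambda\times[-1,1]$. Hence it is at most
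$\bd(\lambda)+3\eta$ for all $f$ whose pair lies in some neighbourhood of $(a,b)$.

Cover $A$ by finitely many such neighbourhoods. Let $\Psi_{j,n}$ be the corresponding rules
applied to $\bar Y_n$, each with its own $T$. Let $\chi_j:\R^2\to[0,1]$ be continuous functions
supported in these neighbourhoods, with $\sum_j\chi_j=1$ on $A$.

Apply Lemma~\ref{Lpilot}(a) with $m=\lceil nh\ln n\rceil$ and with $r$ a large constant multiple
of $\delta_n\sqrt{\ln n}$. Since $(m/n)^\beta=o(\delta_n)$, it estimates the coefficient of
$u^j$ in $P_S(hu)/\delta_n$ with error $O_{\P}((\ln n)^{1/2-j})$. This gives an estimator
$(\wh a,\wh b)$ converging in probability to the pair of $f$. By convexity of the loss,
\[
1-\delta_n\sum_j\chi_j(\wh a,\wh b)\,\Psi_{j,n}
\]
has risk at most $\delta_n(\bd(\lambda)+3\eta+o(1))$. In both cases, let $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{T5}}

Truncation by an indicator does not preserve $\Sigma^*$, so we replace it by a slow cutoff.
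Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
Put $\chi_H(u)=\chi(H^{-1}\ln|u|)$. If $f\in\Sigma^*$ and $|f(0)|,|f'(0)|\le M$, then
\[
|(\chi_Hf)'(u)-f'(0)|\le|u|^{\beta-1}+\big(M+C_MH^{-1}|u|^{\beta-1}\big)\one_{\{|u|\ge e^H\}} .
\]
So $\chi_Hf/(1+\eta)\in\Sigma^*$ for $H\ge H(M,\eta)$. Let $T=e^{2H}$. An observation with this
drift can be generated from an observation with drift $f$ on $[-T,T]$: multiply $dX$ by
$\chi_H/(1+\eta)$ and add independent noise. Thus the Bayes risk of a finite prior on such $f$,
observed on $[-T,T]$, is at most $1+\eta$ times that of a prior on compactly supported members
of $\Sigma^*$. In particular, these members suffice in the definition of $\bc^*$.

For every sequence $t\in[\varepsilon_n,1]$ we have $\nu_n\to0$, and for large $n$
\[
\kappa_n=1,\qquad\rho=\rho(t)=K^{1/(2\beta+1)}(t/n)^{\beta/(2\beta+1)} .
\]
For the lower bound, repeat the proof of Theorem~\ref{T1} with $t=1$ and compactly supported
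$f\in\Sigma^*$. The functions \eqref{family} and their derivatives tend uniformly to zero, and
they belong to $\cH^*(\varepsilon_n)$. This gives the lower bound with $\tau(S)$ replaced by $1$.
As $\tau(S)\le1$, it remains to prove the upper bound with the weight $\tau(S)$.

In Lemma~\ref{Lwn}, let $\Theta$ be instead the set of absolutely continuous $f$ on $[0,T]$ with
$|f(0)|\le M$ and $|f'(u)|\le u^{\beta-1}$. These are uniform limits of restrictions of even
members of $\Sigma^*$. By the cutoff above, the lemma holds for this set with $\bc^*$ in place of
$\bc$. In Step 3 we now have $g_k=\bar g_n(u_k)$, where $\bar g_n(0)=0$ and
$|\bar g_n'(u)|\le|u|^{\beta-1}$. So $g$ is a uniform limit of even parts of the $\bar g_n$, and
$P+g\in\Theta$. Hence \eqref{trunc} holds with $\bc^*$. The rule $\Psi$ does not depend on the
sequence $t$. Writing $U=U_t$, the bound is therefore uniform over
$\varepsilon_n\le\tau(S)\le t\le\min(1,(1+\eta)\tau(S))$.

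On $\cH^*(\varepsilon_n)$ we have $\tau=\tau(S)\ge\varepsilon_n$, so
$r_n(\tau)\asymp\rho(\tau)=o(\tau)$. Put $\wh\tau=\max(\varepsilon_n,1-\check S^2)$. By
\eqref{pilot}, both $\wh\tau/\tau$ and $r_n(\wh\tau)/r_n(\tau)$ tend to $1$ in $L_1$. Let
$\omega$ be independent and uniform on $[0,1]$. Let $\langle x\rangle$ be the minimum of $1$ and
the smallest number $(1+\eta)^{i+\omega}\ge x$, $i\in\mathbb Z$. Then
$\P(\langle\wh\tau\rangle\ne\langle\tau\rangle)\to0$.

Project $U_{\langle\wh\tau\rangle}$ as in Step 5, with $R=Dr_n(\wh\tau)$. By \eqref{trunc} and
\eqref{proj}, the risk divided by $\rho(\tau)$ is asymptotically at most
\[
(1+\eta)\sigma(\bc^*+\eta)+CD/M+CD^{-1/2}.
\]
Let $M\to\infty$, then $D\to\infty$ and $\eta\to0$. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first four lemmas concern the process \eqref{model}, and the last four the limit problems.

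\begin{lemma}\label{Lshape}
Let $S\in\cH$ and $\tau(S)\le t\le1$. If $\beta>1$, then $|P_S'(0)|\le Ct^{1-1/\gamma}$.
For all $\beta$ and $|x|\le h_0$, $\ 1-S^2(z_0+x)\le C(t+|x|^\gamma)$.
\end{lemma}

\begin{proof}
We may assume that $S(z_0)\ge0$ and $t>0$. Then
\[
0\le1-S(z_0+x)\le t-P_S'(0)x+C|x|^\gamma .
\]
Taking $x=\pm h_0t^{1/\gamma}$ gives the first bound. The second follows by Young's inequality.
\end{proof}

\begin{lemma}\label{Lvar}
Suppose that $S^2(x_j)\le\exp(-s-b(x_j-z_0)^2)$ for all $j$, where $s>0$ and $b\ge0$ are bounded.
Then $\E y_k^2\le C/(s+b(x_k-z_0)^2)$.
\end{lemma}

\begin{proof}
An arithmetic progression with $i$ terms, mean $\mu$ and step $d$ has mean square
$\mu^2+d^2(i^2-1)/12$. By the Cauchy--Schwarz inequality, this is at least a quarter of the square
of its last term $\mu+d(i-1)/2$. So
\[
\prod_{k-i<j\le k}S^2(x_j)\le\exp\big(-i(s+b(x_k-z_0)^2/4)\big).
\]
Sum over $i$ as in \eqref{second}.
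\end{proof}

\begin{lemma}\label{Linfo}
For $0<\eta\le1/2$ there are $Q,C,c$, depending only on $\eta$ and $\sigma^*$, with the following
property. If $s>0$ and $S^2(x_k)\ge1-s$ on a block $B$ of length $m$, then, whatever the starting value,
\[
\P\Big(\sum_{k\in B}\min(sy_{k-1}^2,Q)<(1-\eta)m\Big)\le Ce^{-cm\min(s,1)} .
\]
\end{lemma}

\begin{proof}
It suffices to treat $s\le1$. Put $\alpha=\eta/5$, $D=\ln(1/\alpha)$ and $Q=8\sigma^*/\alpha$.
Let $(j,j+i]\subset B$ with $i\ge D/s$, and condition on the past at time $j$. Then $y_{j+i}$ is a
constant plus a linear combination of noise variables, whose variance is at least
$\sum_{l<i}(1-s)^l\ge(1-\alpha)/s$. The fourth moment of this combination is at most $\sigma^*$
times its squared variance. So $R=y_{j+i}^2/\E y_{j+i}^2$ satisfies $\E R^2\le8\sigma^*$, and
\[
\E\min(sy_{j+i}^2,Q)\ge(1-\alpha)\,\E(R-R^2/Q)\ge(1-\alpha)^2 .
\]
Cut $J=\lfloor m/q\rfloor$ consecutive pieces of length $q=\lceil2D/(\alpha s)\rceil$ from $B$.
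In each piece the bound applies to all but at most $\alpha q$ terms. The sum over a piece thus lies
in $[0,Qq]$ and has conditional mean at least $(1-3\alpha)q$. By the Azuma--Hoeffding inequality,
the total is at least $(1-4\alpha)qJ$ outside an event of probability $e^{-cJ}$. If $m\ge q/\alpha$,
then $qJ\ge(1-\alpha)m$ and $J\ge cms$, which proves the claim. Otherwise $ms$ is bounded, and it
suffices to enlarge $C$.
\end{proof}

In part (b) of the next lemma the bandwidth is chosen from the observed information. A related
use of random rates appears in \cite{DG}.

\begin{lemma}\label{Lpilot}
{\rm(a)} Let $r>0$, $m\ge1$ and $(2\ell+1)m\le nh_0$. There are a polynomial estimator $\wt P$ and
an observable event $\Gamma$ with the following properties for $S\in\cH$, $p\in\cP$. On $\Gamma$,
the coefficients of $u\mapsto(\wt P-P_S)(mu/n)$ are bounded by $C((m/n)^\beta+r\varsigma)$, where
$\E\varsigma^2\le C$. Moreover, for a constant $C_*\ge1$,
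\begin{equation}\label{ready}
mr^2\ge C_*\big(\tau(S)+(m/n)^\gamma\big)\quad\Longrightarrow\quad
\P(\Gamma^c)\le Ce^{-c\min(m,\,m^2r^2)} .
\end{equation}
{\rm(b)} There is an estimator $\check S\in[-1,1]$ satisfying \eqref{pilot}.
\end{lemma}

\begin{proof}
(a) Use \eqref{block} with $a_k=r^2y_{k-1}^2$ on the blocks
$B_j=(k_0+2jm,\,k_0+(2j+1)m]$, $0\le j\le\ell$. Let $\Gamma$ be the event that they are all full.
Put $\wt P=0$ off $\Gamma$. On $\Gamma$, define $\wt P$, of degree at most $\ell$, by
\[
\sum_{k\in B_j}w_k\wt P(x_k-z_0)=\wh S_{B_j},\qquad0\le j\le\ell .
\]
A weighted mean of a polynomial over a block equals its value at some point of the convex hull of
the block. In units of $m/n$, these $\ell+1$ points lie in $[0,2\ell+1]$ and are at least $1$ apart.
By Lagrange's formula, the coefficients of any polynomial of degree at most $\ell$, in these units,
are bounded by $C$ times its largest absolute block mean. So $\wt P$ is well defined. Applying this
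to $\wt P-P_S$ and using \eqref{blockvar} gives the error bound.

For \eqref{ready}, take $s=mr^2/2$. If $C_*$ is large, Lemma~\ref{Lshape} gives $S^2\ge1-s$ on the
blocks. Apply Lemma~\ref{Linfo} with $\eta=1/2$.

(b) Let $c_0=1/(4C_*)$. Let $r$ range over the numbers $2^i\delta_n$, $i\ge0$, with
$(2\ell+1)r^{1/\beta}\le h_0$. Apply (a) with
\[
m=\min\big(\lfloor nr^{1/\beta}\rfloor,\lceil c_0n^2r^2\rceil\big).
\]
Let $\wh r$ be the smallest $r$ for which $\Gamma$ occurs, and let $\check S$ be the projection of
the corresponding $\wt P(0)$ onto $[-1,1]$. If there is no such $r$, put $\wh r=\infty$ and $\check S=0$.

Write $\tau=\tau(S)$ and $r=\mu r_n(\tau)$ with $\mu\ge1/c_0$. The definition of $r_n$ gives
\[
\min(nr^{1+1/\beta},n^2r^3)\ge\mu,\qquad\min(nr^{2+1/\beta},n^2r^4)\ge\mu\tau .
\]
Hence $m\ge mr\ge c_0\mu/2$ and $mr^2\ge c_0\mu\tau/2$. If $\beta\le2$, then
$(m/n)^\gamma\le r\le2mr^2/(c_0\mu)$. If $\beta>2$, then $(m/n)^\gamma\le2c_0mr^2$. So
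\eqref{ready} applies once $\mu$ exceeds a constant, and $\P(\wh r>r)\le Ce^{-cr/r_n(\tau)}$ for all
$r$ in the grid. By (a) and H\"older's inequality,
\[
\E e^{3/2}\le C\sum_rr^{3/2}\,\P(\wh r=r)^{1/4}+\P(\wh r=\infty)\le Cr_n(\tau)^{3/2}.\qedhere
\]
\end{proof}

The next lemma is a version of the minimax theorem.

\begin{lemma}\label{Lrule}
Let a continuous process on a compact interval be observed. Suppose that its finite-dimensional laws
and a real target depend continuously on a parameter in a compact metric space $\Theta$. If every
Borel prior has Bayes risk at most $v$, then for each $\eta>0$ some simple rule has risk at most
$v+\eta$ on $\Theta$.
\end{lemma}

\begin{proof}
The risk functions of simple rules belong to $C(\Theta)$. The continuous functions that dominate one
of them form a convex set, because the loss is convex. Suppose that this set misses the open convex
set $\{g:\max g<v+\eta\}$. The theorems of Hahn--Banach and Riesz then give a prior under which every
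simple rule has average risk at least $v+\eta$. Simple rules are dense in $L_1$ of the marginal law of
the process. So the Bayes risk is at least $v+\eta$, a contradiction.
\end{proof}

We apply the lemma to subsets of $\Sigma_\kappa$ on which the coefficients of $P_f$ are bounded.
The set $\cF_\lambda$ is of this kind, since $f\ge0$ there. The topology is convergence of the
coefficients together with weak $L_2$ convergence on compact intervals. Closed sets are then compact
and metrizable. Balls of $L_2[-T,T]$ are Borel for this topology, and $L_2[-T,T]$ is separable.
So under any prior, $f$ can be approximated in probability, in $L_2[-T,T]$ and at $u=0$, by finitely
valued functions of $f$. It is therefore enough to check the hypothesis for priors under which $f$
takes finitely many values.

\begin{lemma}\label{Lwn}
Let $\max(\kappa,\nu)=1$, $\sigma\ge1$ and $M,\eta>0$. Let $\Theta$ be the set of even
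$f\in\Sigma_\kappa$ for which $P_f$ has coefficients bounded by $M$. There are $T$ and a simple rule
$\Psi$ with risk at most $\sigma(\bc(\kappa,\nu)+\eta)$ on $\Theta$ for the observation
\begin{equation}\label{half}
X(u)=\int_0^uf+\sigma\int_0^u\sqrt{G/2}\,dW,\qquad0\le u\le T .
\end{equation}
Moreover, $\bc(0,1)=\sqrt2/\pi$, and this value is approached by priors on constant functions.
\end{lemma}

\begin{proof}
If $X$ follows \eqref{wn}, then $\frac12(X(u)-X(-u))$ follows \eqref{half} with $\sigma=1$ and with the
even part of $f$. For even functions vanishing outside $[-T,T]$, this process is sufficient.

Let $\kappa>0$. For large $T$ we have $\sigma^{-1}f\one_{[-T,T]}\in\Sigma_\kappa$ for all $f\in\Theta$.
So every finite prior has Bayes risk at most $\sigma\bc(\kappa,\nu)$ in \eqref{half}, and
Lemma~\ref{Lrule} applies.

Let $\kappa=0$ and $\nu=1$. Put $w_0=1/(G\arctan T)$. Then $\int_0^Tw_0=1$, and
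$\int_0^Tw_0u^j\,du=O(T^{j-1})$ for $j\ge2$. Hence there is a polynomial $q_T$, with degree at most $\ell$
and bounded coefficients, such that $w(u)=w_0(u)+T^{-2}q_T(u/T)$ satisfies $\int_0^TwP=P(0)$ for all even
polynomials $P$ of degree at most $\ell$. We have $\int_0^T(w-w_0)^2G=O(1/T)$. So $\int_0^Tw\,dX$ is
unbiased and Gaussian, with variance tending to $\sigma^2/\pi$. Its risk tends to $\sigma\sqrt2/\pi$.
In particular, $\bc(0,1)\le\sqrt2/\pi$.

The constant functions in \eqref{wn} form a Gaussian location model with information $\int_\R1/G=\pi$,
whose value is $\sqrt2/\pi$. This proves the last assertion, and Lemma~\ref{Lrule} applies again.
\end{proof}

\begin{lemma}\label{Lcomp}
Consider $dY=-fY\,du+dW$ on $[-T,T]$ with $Y(-T)=x$, and a finite prior on bounded functions $f$.
The Bayes risk for any $x$ is at most the Bayes risk for $x=0$.
\end{lemma}

\begin{proof}
By $L_2$ approximation we may assume that each $f$ is $C^1$. As reference law take $Y=x+W$, with
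$W(-T)=0$. By Girsanov's theorem and the identity $2Y\,dY=d(Y^2)-du$, the likelihood ratio is
\[
\Lambda_f^x=\exp\Big(\frac12\int f+J_f(Y^2)\Big),\qquad
J_f(z)=-\frac12\big[fz\big]_{-T}^T+\frac12\int(f'-f^2)z .
\]
The functional $J_f$ is linear. By the additivity theorem of Shiga and Watanabe \cite{SW}, the process
$(x+W)^2$ has the law of $W^2+R$, where $R$ is an independent squared Bessel process of dimension $0$
started at $x^2$. So, jointly in $f$, we may write $\Lambda_f^x=\Lambda_f^0\,e^{J_f(R)}$.

Both likelihood ratios have mean one. By independence, $\E e^{J_f(R)}=1$, and hence
$\E(\Lambda_f^x\mid W)=\Lambda_f^0$. Apply Jensen's inequality to the concave function $\Phi_\pi$ in
\eqref{bayes}.
\end{proof}

\begin{lemma}\label{Lloc}
Let $\bV_T$ be the value of \eqref{zero}.

{\rm(a)} If $\beta\le2$, then $\bV_T(\cF_\lambda)\to\bd(\lambda)$ as $T\to\infty$. In the definition of
$\bd(\lambda)$ it suffices to use continuous functions equal to $1/2$ outside a compact set.

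{\rm(b)} If $\beta>2$, then $\limsup_{T\to\infty}\bV_T(\cF_{a,b})\le\bd(\lambda)$ for each pair $(a,b)$
occurring in $\cF_\lambda$.
\end{lemma}

\begin{proof}
(a) Restrict $Y_f$ to $[-T,T]$ and condition on $Y_f(-T)$. Lemma~\ref{Lcomp} gives
$\bd(\lambda)\le\bV_T(\cF_\lambda)$.

For the converse, put $E_f(u)=P_f(u)+K|u|^\beta$. Take $T$ so large that, for all $f\in\cF_\lambda$ and
$|u|\ge T-1$, we have $|P_f(u)|\le K|u|^\beta/2$ and $E_f(u)\ge1$, and $E_f$ increases with $|u|$ on each
side. In this region the only constraint on $f$ is $0\le f\le E_f$.

Take a finite prior for \eqref{zero}. By $L_2$ approximation we may assume that each $f$ vanishes near
$-T$. We send the starting time to $-\infty$ by Lamperti's exponential change of time. Put
\[
\phi(u)=-T+e^{u+T-1}\quad(u\le1-T),\qquad\phi(u)=u\quad(1-T\le u\le T).
\]
The process $\wt Y=(Y\circ\phi)/\sqrt{\phi'}$ carries the same information as $Y$. It solves
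$d\wt Y=-\wt f\,\wt Y\,du+d\wt W$, where
\[
\wt f=\phi'\cdot(f\circ\phi)+\tfrac12\ \text{ on }(-\infty,1-T),\qquad\wt f=f\ \text{ on }[1-T,T].
\]
Near $-\infty$ it is the stationary Ornstein--Uhlenbeck process with coefficient $1/2$. So it has the
law of $Y_{\wt f}$ on $(-\infty,T]$. Put $\wt f=1/2$ on $(T,\infty)$. This common continuation adds no
information, so the prior on the $\wt f$ has the same Bayes risk for \eqref{ou}.

For $u<1-T$ we have $u\le\phi(u)\le1-T$, and hence $\wt f\le\phi'E_f+1/2$. Thus $\wt f$ exceeds $E_f$ by
at most $1/2$, and only where $(1-\phi')E_f<1/2$. This set has length $O(T^{-\beta})$, and
$\E\wt Y^2\le1$ on it. Replacing $\wt f$ by $\min(\wt f,E_f)\in\cF_\lambda$ changes each law by
$O(T^{-\beta/2})$ in total variation, uniformly in $f$. A last $L_2$ approximation makes the functions
continuous. So the functions described in (a) give a value of at least
$\bV_T(\cF_\lambda)-CT^{-\beta/2}$, which proves (a).

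(b) Let $b>0$. The functions of $\cF_{a,b}$ are $\theta+b(u-u_*)^2$, with $u_*$ fixed and
$0\le\theta\le\lambda-bu_*^2$. By translation, their value for \eqref{ou} is at most $\bd(\lambda)$. Since
\[
\int_{u-v}^uf\ge\max\big(bv(u-u_*)^2/4,\ bv^3/12\big),
\]
we have $\E Y_f^2(u)\le C/(1+u^2)$. Let $Y_f^T$ solve \eqref{zero} with the same $W$, and extend it by
zero. It obeys the same bound, and $\int\E(Y_f^T-Y_f)^2\to0$. The Kullback divergences in \eqref{zero}
are thus at most $C(\theta-\theta')^2$, uniformly in $T$. At an arbitrarily small cost, we may restrict
$\theta$ to a finite set independent of $T$.

Relative to any member $f_0$ of the family, with parameter $\theta_0$, the likelihood ratios converge in
probability to
\[
\exp\Big(-(\theta-\theta_0)\int Y_{f_0}\,dW-\frac{(\theta-\theta_0)^2}2\int Y_{f_0}^2\,du\Big).
\]
The bounded divergences give uniform integrability, so they converge in $L_1$. Testing against simple
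rules identifies the limits as the likelihood ratios of \eqref{ou}. By \eqref{bayes}, the Bayes risks
converge, uniformly over priors on the finite set. This proves (b) for $b>0$.

If $b=0$, then $a=0$ and $f\equiv\theta\in[0,\lambda]$. By the Paley--Zygmund inequality, each unit
interval contributes at least $c$ to $\int Y^2$ with conditional probability at least $c$. So
$\int_{-T}^TY^2\to\infty$ in probability, uniformly in $\theta$. Stop the least squares estimator when
this integral reaches $H$, project it onto $[0,\lambda]$, and use $0$ if $H$ is not reached. The risk is at
most $H^{-1/2}+o(1)$. Hence $\bV_T(\cF_{0,0})\to0$.
\end{proof}

\end{document}
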